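# The number of steps of the one-dimensional center-based $l_1$-clustering method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabo, Scitovski and Vazler proved that their weighted median process for one-dimensional $l_1$-clustering reaches a stationary point of the smoothed objective in finitely many steps. For $m$ data points and $k\le m$ centers, their argument gives a bound of order $m^k$. We prove a bound of $\mathrm{poly}(m)\,(D/\gamma+D/\epsilon)$ steps, where $D$ is the diameter of the data, $\gamma$ is the smallest positive distance between data points, and $\epsilon$ is the smoothing parameter. For integer data we obtain $\mathrm{poly}(m)\,D$ steps, uniformly in $\epsilon$. With an additional rule for ties, the process reaches a strict local minimizer within the same bounds. We also construct integer data on which the process takes $2^{\Omega(m)}$ steps, which is $D^{\Omega(1)}$, so a power of $D/\gamma$ cannot be avoided.

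**Key words:** clustering, weighted median, EM algorithm, Laplace mixture, iteration complexity

**MSC2020:** 62H30, 68Q25, 90C26

## 1 Introduction

Most center-based clustering methods alternate between distributing the data among the centers and recomputing the centers. A descent argument usually shows that such a method converges. It says much less about how long this takes.

Let $a_1,\dots,a_m$ be real numbers, not all equal, with repetitions allowed. Let $\mathcal A$ be the set of their values, $D$ its diameter, and $\gamma$ the smallest distance between two of its elements. Throughout, $2\le k\le m$. For $\theta=(c_1,\dots,c_k)$ and $\epsilon>0$, the $l_1$-clustering objective and its smoothing are

$$\Phi(\theta)=\sum_{i=1}^m\min_j|c_j-a_i|,\qquad \Phi_\epsilon(\theta)=-\epsilon\sum_{i=1}^m\ln\sum_{j=1}^k e^{-|c_j-a_i|/\epsilon}.$$

Put

$$w_j(a;\theta)=\frac{e^{-|c_j-a|/\epsilon}}{\sum_l e^{-|c_l-a|/\epsilon}},\qquad g_j(c;\theta)=\sum_{i=1}^m w_j(a_i;\theta)\,|c-a_i| .$$

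The minimizers of $g_j(\cdot\,;\theta)$ are the *weighted medians* for center $j$. Sabo, Scitovski and Vazler [13] introduced the process

$$c_j^{(t+1)}=\text{the largest minimizer of } g_j(\cdot\,;\theta^{(t)}),\qquad j=1,\dots,k. \tag{1}$$

Their main result [13, Theorem 2] is that (1) reaches a Clarke stationary point of $\Phi_\epsilon$ in finitely many steps. The proof rests on the finiteness of $\mathcal A^k$, and so yields a bound exponential in $k$.

We show in Theorem 1 that, from every initial approximation, the same process stops after

$$O\big(m^{9}k^{23}(D/\gamma+D/\epsilon)\big)$$

steps. For integer data it stops after $O(m^{10}k^{24}D)$ steps, whatever the value of $\epsilon$. These bounds cover every order of updating the centers and every choice among weighted medians, as long as $\Phi_\epsilon$ strictly decreases. This lets us replace the stationary point by a strict local minimizer. Theorem 2 shows that no bound polynomial in $m$ and $\ln D$ holds for integer data.

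Sabo [12] extended the method and its convergence theorem to higher dimensions. Process (1) is the EM algorithm [2] for a Laplace mixture with equal weights and known scale. For two components, convergence of population EM is studied in [1]. Kunstner, Kumar and Schmidt [10, Section 5.4] note that their rates for EM do not extend to Laplace mixtures, and obtain partial results in terms of the progress of the E-step. We know of no earlier bound on the exact termination time of (1) that is polynomial in $k$.

The closest result concerns Lloyd's $k$-means method, for which Har-Peled and Sadri [6] proved a bound of $O(m(D/\gamma)^2)$ steps on the line. They bound the decrease of the objective from below. A step of (1) can decrease $\Phi_\epsilon$ by an exponentially small amount even for integer data, and our main task is to count such steps. The unsmoothed function $\Phi$ can be minimized by dynamic programming [4]; our subject is process (1) and the function $\Phi_\epsilon$.

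Section 2 collects properties of the weights. Section 3 contains the upper bounds and the algorithm. The exponential example is given in Section 4.

## 2 Weighted median steps

We use the following bounds from [13, Theorem 1 and Lemma 1]:

$$0\le\Phi-\Phi_\epsilon\le\epsilon m\ln k,\qquad |\Phi_\epsilon(\theta)-\Phi_\epsilon(\theta')|\le m\|\theta-\theta'\|_\infty. \tag{2}$$

Dividing the data and centers by $\epsilon$, we may take $\epsilon=1$, and we do so until Section 3.4. Sums over $a$ run over the data with multiplicity. All implied constants are absolute.

### 2.1 Properties of the weights

For two vectors $\theta,\theta'$, let $w_j,w_j'$ be the corresponding weights, regarded as functions of $a$. Put

$$x_j=c_j'-c_j,\qquad y_j(a)=|c_j-a|-|c_j'-a|,\qquad Z=\sum_j w_je^{y_j},\qquad f_{jl}=w_j'w_l-w_jw_l'.$$

**Lemma 1.**

(i) *The function $w_j$ is nondecreasing to the left of $c_j$ and nonincreasing to the right of it. Moreover, $w_j(a)\ge e^{-|c_j-a|}/k$.*

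(ii) *We have $w_j'=w_je^{y_j}/Z$, $\ w_j'-w_j=\sum_l f_{jl}$, and*
$$f_{jl}=w_jw_l\,(e^{y_j}-e^{y_l})/Z=(e^{y_j-y_l}-1)\,w_jw_l'.$$

(iii) *With $\mathrm{KL}(w\|w')=\sum_jw_j\ln(w_j/w_j')$,*
$$\Phi_1(\theta)-\Phi_1(\theta')=\sum_j\big(g_j(c_j;\theta)-g_j(c_j';\theta)\big)+\sum_a\mathrm{KL}\big(w(a)\|w'(a)\big). \tag{3}$$

*Proof.* Each term of $1/w_j=\sum_l e^{|c_j-a|-|c_l-a|}$ is nonincreasing to the left of $c_j$ and nondecreasing to the right. The denominator of $w_j$ is at most $k$. This proves (i). Part (ii) follows from the definitions. For (iii), the left-hand side equals $\sum_a\ln Z$, and $\ln Z=\sum_jw_jy_j+\mathrm{KL}(w\|w')$. □

Formula (3) is the usual EM identity [2].

**Proposition 1.** *Let $\theta\in\mathcal A^k$.*

(i) *Suppose $\theta'\in\mathcal A^k\setminus\{\theta\}$ arises by moving some centers to weighted medians computed at $\theta$. Then $\Phi_1(\theta')<\Phi_1(\theta)$, unless all centers coincide in $\theta$ and all coincide in $\theta'$.*

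(ii) *If each $c_j$ is the only minimizer of $g_j(\cdot\,;\theta)$, then $\theta$ is a strict local minimizer of $\Phi_1$ on $\mathbb R^k$.*

*Proof.* (i) Both sums in (3) are nonnegative. The second vanishes only if $y_1=\dots=y_k$ on $\mathcal A$. If $c_j=c_j'$, then $y_j=0$. Otherwise the sets on which $y_j|_{\mathcal A}$ attains its minimum and maximum determine $c_j$ and $c_j'$. Hence equality of all $y_j$ forces all pairs $(c_j,c_j')$ to be equal.

(ii) For arbitrary $\theta'$, the first sum in (3) is at most $-b\|\theta'-\theta\|_\infty$ for some $b>0$. The second is bounded by a multiple of $\|\theta'-\theta\|_\infty^2$ near $\theta$. □

A *median sequence* is a sequence in $\mathcal A^k$ in which every step moves some centers to weighted medians computed at the current point and strictly decreases $\Phi_\epsilon$. Since $\Phi_\epsilon$ is symmetric, such a sequence has fewer than $\binom{m+k-1}{k}<4^m$ steps.

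## 3 An upper bound on the number of steps

Fix a sufficiently small absolute constant $\omega>0$ and put

$$\xi=\frac{\omega}{m^2k^6},\qquad \eta=10k^4\xi,\qquad \tau=\frac{\xi}{24m^2k^2},\qquad G=\frac{\tau^2}{2}.$$

Then $1/G=O(m^8k^{16})$ and

$$km\eta\le10\,\omega k^{-2}. \tag{4}$$

A median sequence is *quiet* if each of its steps decreases $\Phi_1$ by at most $G$. Steps with a larger decrease are easy to count, so we first bound the length of a quiet sequence.

### 3.1 Structure of quiet sequences

**Lemma 2.** *Any two points of a quiet sequence satisfy $\sum_j|w_j(a)-w_j'(a)|\le\xi$ for every $a\in\mathcal A$.*

*Proof.* By (3) and Pinsker's inequality $\|w-w'\|_1^2\le2\,\mathrm{KL}(w\|w')$, one step changes $w(a)$ by at most $\tau$ in the $l_1$-norm. Choose $j$ with the largest initial weight at $a$ and put $r_l=w_l(a)/w_j(a)$. Initially $r_l\le1$.

While all $r_l\le2$, we have $w_j(a)\ge1/(2k)$, and after one more step $w_j(a)\ge1/(3k)$. That step changes $r_l$ by at most $6k\tau$. But $r_l$ depends only on $(c_j,c_l)$, so it takes at most $m^2$ values. It therefore remains within $6km^2\tau\le1$ of its initial value, and by induction this holds throughout.

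Since $w=r/\|r\|_1$ and $\|r\|_1\ge1$, the vector $w(a)$ remains within $12k^2m^2\tau=\xi/2$ of its initial value. □

Delete from a quiet sequence the steps in which some center moves for the first time. At most $k+1$ pieces remain. We call them *stages*.

**Lemma 3.** *A center $j$ that moves in a stage occupies there exactly two consecutive values $\alpha_j<\beta_j$ of $\mathcal A$. Throughout the stage, the quantity*
$$S_j=\sum_{a\ge\beta_j}w_j(a)-\sum_{a\le\alpha_j}w_j(a)$$
*satisfies $|S_j|\le m\xi$. A move to the right requires $S_j\ge0$, and a move to the left requires $S_j\le0$.*

*Proof.* Each position of $j$ in the stage was a weighted median at some time of the quiet sequence. Suppose that $p<z<p'$ lie in $\mathcal A$, where $p$ is a median for $w_j$ and $p'$ is a median for $w_j'$. Let $M$ and $M'$ be the sums of $w_j$ over $a\le p$ and over $a\ge p'$. By Lemma 2,
$$M\ge M'+w_j(z),\qquad M'\ge M+w_j(z)-m\xi .$$
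So $w_j(z)\le m\xi/2$.

On the other hand, the total weight of a center is at least $1/k$, which gives $M,M'\ge1/(4k)$. Lemma 1(i) then yields $w_j(z)\ge1/(4km)$, a contradiction.

The sign conditions follow from the definition of a weighted median. Both $\alpha_j$ and $\beta_j$ are medians at some time, so $S_j$ takes a nonpositive and a nonnegative value. Lemma 2 gives $|S_j|\le m\xi$. □

Fix a stage. Put $\delta_j=\beta_j-\alpha_j$ for moving centers and $\delta_j=0$ for the others. By the pigeonhole principle there is $\rho\in[1/k,2/k]$ such that no $\delta_j$ lies in $(\rho,\rho+k^{-2})$. Call $j$ *short* if $\delta_j\le\rho$, and *long* if $\delta_j\ge\rho+k^{-2}$.

**Lemma 4.** *Let $j$ be long. Throughout the stage, every other center either always coincides with $j$, or stays strictly left of $\alpha_j$, or stays strictly right of $\beta_j$. The centers of the last two kinds satisfy*
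$$\sum_l e^{-|c_l-c_j|}\le\eta/k. \tag{5}$$

*Proof.* Write $\alpha,\beta,\delta$ for $\alpha_j,\beta_j,\delta_j$. Choose a time $t_0$ with $c_j=\alpha$. Let $B$ be the set of centers then lying in $[\beta,\infty)$, put $W=\sum_{l\in B}w_l$, and consider
$$d=W(\beta)w_j(\alpha)-W(\alpha)w_j(\beta).$$
When $c_j=\beta$, the triangle inequality gives $d\le0$. By Lemma 2, $d\le4\xi$ at all times. At time $t_0$,
$$d=(1-e^{-2\delta})\,W(\beta)\,w_j(\alpha)\ge W(\beta)/k^2 .$$
Hence $W(\beta)\le5k^2\xi$ at all times. By Lemma 1(i), $\sum_{l\in B}e^{-|c_l-\beta|}\le5k^3\xi$. In particular, no member of $B$ ever occupies $\beta$, and by Lemma 3 all of them stay to its right.

The symmetric statements hold for the set $B'$ of centers lying in $(-\infty,\alpha]$ at a time $t_1$ with $c_j=\beta$. This gives (5) for $B\cup B'$.

A center outside $B\cup B'$ moves between $\alpha$ and $\beta$. It therefore belongs to neither set for any choice of $t_0,t_1$, which means that it always coincides with $j$. □

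From now on we regard coinciding long centers as one center, whose weight is the sum of their weights. The monotonicity in Lemma 1(i), Lemma 1(ii), and Lemmas 2 and 3 remain valid. By (5) and Lemma 2, every long center satisfies

$$w_j(\alpha_j)\ge1-\eta,\qquad w_j(\beta_j)\ge1-\eta \tag{6}$$

throughout the stage.

We say that a center *moves at time $t$* if $c_j^{(t+1)}\ne c_j^{(t)}$. A nonempty set $J$ of centers is *reversed* at times $t,t'$ if each member moves at both times, in opposite directions. In that situation we apply the notation of Section 2.1 to $\theta=\theta^{(t)}$ and $\theta'=\theta^{(t')}$. For $j\in J$ we have $|y_j|=\delta_j$ on $\mathcal A$, and we put $\sigma_j=\operatorname{sign}y_j$. Lemmas 1(ii) and 3 give

$$\sum_a\sum_{j\in J}\sum_l\sigma_jf_{jl}=\sum_{j\in J}\operatorname{sign}(x_j)\,(S_j'-S_j)\le0. \tag{7}$$

**Remark 1.** In this situation the $k$ centers cannot all coincide at both times. If they did, the weights would be constant, so $S_j=S_j'=0$ for $j\in J$. Both positions would be ordinary medians of the data, and $\Phi_1(\theta)=\Phi_1(\theta')$, contrary to strict descent.

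### 3.2 Moves of short centers

**Lemma 5.** *A part of a stage consisting of consecutive steps in which no long center moves has $O(k^2\min\{1,D\}/\gamma)$ steps.*

*Proof.* Let $N_j$ be the number of moves of $j$ in this part. Let $\bar w$ be the weights at its beginning, and put $C_{jl}=\sum_a\bar w_j\bar w_l>0$. Between any two times of the part all $|x_l|\le\rho$, so all weights lie within a factor $e^{2\rho}$ of $\bar w$. Lemma 1(ii) gives
$$f_{jl}=e^{\vartheta}\,\bar w_j\bar w_l\,(y_j-y_l),\qquad|\vartheta|\le6\rho .$$

Apply (7) to $J=\{j\}$ and two consecutive moves of $j$. We have $\sigma_j(y_j-y_l)\ge\delta_j-|x_l|$. Thus the terms with $l$ outside
$$H=\{l:N_l>0,\ \delta_l>\delta_j\}$$
are nonnegative.

If $H=\emptyset$, all terms vanish. Then all $y_l$ agree on $\mathcal A$, which contradicts Remark 1 by the proof of Proposition 1(i). So $N_j\le1$ in this case.

If $H\neq\emptyset$, we obtain
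$$\delta_j\sum_{l\in H}C_{jl}\le e^{12\rho}\sum_{l\in H}C_{jl}|x_l| .$$
Summing over the pairs of consecutive moves of $j$ yields
$$N_j\delta_j\le\delta_j+e^{12\rho}\max_{l\in H}N_l\delta_l .$$
Induction in decreasing order of $\delta_j$ gives $N_j\delta_j\le ke^{12k\rho}\min\{\rho,D\}$. The claim follows because $k\rho\le2$, $\rho\le1$, and $\delta_j\ge\gamma$ for moving centers. □

### 3.3 Moves of long centers

By Lemma 4, the order between a long center and any other center is fixed. Two long centers are *neighbors* if no center lies between them. This relation divides the long centers into *chains*.

**Lemma 6.** *Let $J$ be an interval of a chain that is reversed at times $t,t'$. Then some end member $q$ of $J$ has a long neighbor $l\notin J$ with $x_qx_l<0$.*

*Proof.* Suppose not. In (7), a pair $j,l\in J$ contributes $(\sigma_j-\sigma_l)f_{jl}\ge0$. For $j\ne l$ this is positive at some data point, because $\sigma_j$ and $\sigma_l$ change sign at different places. Together with Remark 1, this shows that some center lies outside $J$.

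Let $E$ be the contribution to (7) of the centers to the right of $J$. We prove that $E>0$ whenever such centers exist. By reflection the same holds on the left, and this contradicts (7).

Let $q$ be the rightmost member of $J$. Let $W$ be the total weight of the centers to its right, and put $u=\sum_{j\in J}\sigma_jw_j$ and $u'=\sum_{j\in J}\sigma_jw_j'$. Then
$$E=\sum_a(u'W-uW').$$
Interchanging $t$ and $t'$ leaves $E$ unchanged, so we assume $x_q=\delta_q=:\delta$.

Let $z$ be the leftmost position occupied at either time by a center to the right of $J$, and let $l$ be such a center. If $l$ is long, it is a neighbor of $q$, so $x_l\ge0$. Define $h$ by
$$\sum_j e^{-c_j'}=e^{-h}\sum_j e^{-c_j},$$
where the sums run over the centers to the right of $J$, with multiplicity. By (5), if $l$ is long, all other centers contribute at most $\eta$ times the term of $l$ to either sum. If $l$ is short, the same is true of the long centers. This leaves two cases:

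* **(A)** $|x_l|\le\rho$ and $|h|\le\rho+\eta$;
* **(B)** $l$ is long, $x_l=\delta_l$, $z=\alpha_l$, and $|h-x_l|\le\eta$.

In both cases $\delta+h>0$. Split the data into
$$I_1=\{a\le\alpha_q\},\qquad I_2=\{\beta_q\le a\le z\},\qquad I_3=\{a>z\}.$$
The ratio $\Lambda=W/w_q$ is constant on $I_1$. By Lemma 3, the points of $I_3$ satisfy $a\ge c_l,c_l'$. Let $\Lambda^*$ be the constant value of $w_q/w_l$ on $[c_l,\infty)$. Put
$$M=\sum_{I_1}w_q,\qquad P=\sum_{I_2}w_q'W,\qquad M^*=\sum_{I_3}w_l .$$
On $I_2\cup I_3$, (5) gives $|u-w_q|\le\eta w_q$ and $|u'-w_q'|\le\eta w_q'$.

*The sum over $I_1$.* Here $W'=\Lambda e^{\delta-h}w_q'$. The sum equals $\Lambda(e^{\delta-h}U'-U)$, where
$$U=-\sum_{I_1}u'w_q,\qquad U'=-\sum_{I_1}uw_q'.$$
Lemma 2 gives $|U-U'|\le2m\xi$ and $U'\le M+m\xi$.

We also have $U'\ge0$. Indeed, $\sigma_q=-1$ on $I_1$. At a point where $\sigma_j=1$, Lemma 1(ii) gives $f_{jq}\ge(2/k)w_jw_q'$, while $\sum_j|f_{jq}|\le2\xi$ by Lemma 2. Hence $U'\ge(1-\eta)^2-mk\xi>0$ by (6). The sum over $I_1$ is therefore at least
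$$-\Lambda\big[(1-e^{\delta-h})_+M+3m\xi\big].$$

*The sum over $I_2$.* Here $w_qW'=e^{-\delta-h}w_q'W$. The sum is at least $(1-e^{-\delta-h}-2\eta)P$.

*The sum over $I_3$.* Here $w_q=\Lambda^*w_l$ and $w_q'=\Lambda^*e^{\delta-x_l}w_l'$. By Lemma 2, each term is at least
$$\Lambda^*\big[(1-\eta)\min\{1,e^{\delta-x_l}\}\,w_l'W-(1+\eta)w_lW'\big]\ge-\Lambda^*\big[(1-e^{\delta-x_l})_+w_l+O(\eta)\big].$$

Adding the three estimates, we get
$$E\ge(1-e^{-\delta-h}-2\eta)P-(1-e^{\delta-h})_+\Lambda M-(1-e^{\delta-x_l})_+\Lambda^*M^*-O(m\eta)(\Lambda+\Lambda^*). \tag{8}$$
To bound $P$ from below we use the identities
$$W(\beta_q)=\Lambda e^{2\delta}w_q(\beta_q),\qquad w_q'(z)=\Lambda^*e^{\delta+|x_l|}w_l'(z). \tag{9}$$

*Case (A).* The center $l$ occupies $z$ at one of the two times. So (5) and Lemma 2 give $w_l'(z)\ge1/(2k)$ and $W(z)\ge1/2$. By (6) and (9), $P\ge\max\{\Lambda/2,\Lambda^*/(4k)\}$. Since $\delta\ge\rho+k^{-2}$, both positive parts in (8) vanish, and $\delta+h\ge k^{-2}/2$. By (4),
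$$E\ge P\big(k^{-2}/4-O(km\eta)\big)>0.$$

*Case (B).* On $I_2$, the function $w_q'$ is nonincreasing and $W$ is nondecreasing. Summing $(w_q'(a)-w_q'(z))(W(a)-W(\beta_q))\ge0$ gives
$$P\ge W(\beta_q)\sum_{I_2}\big(w_q'(a)-w_q'(z)\big)+w_q'(z)\sum_{I_2}W(a).$$
By (6) and Lemma 1(i), $w_q'\le\eta$ on $[z,\infty)$ and $w_l\le\eta$ on $I_1$. Since $|S_q'|,|S_l|\le m\xi$, the two sums are at least $M-O(m\eta)$ and $M^*-O(m\eta)$, respectively. Also $M,M^*\ge1/2$ by (6). With $Y=\Lambda M+\Lambda^*M^*$, relations (6) and (9) now give
$$P\ge(1-O(m\eta))\,e^{2/k}\,Y .$$

Put $\chi=1-e^{-\delta-x_l}\ge1/k$. Both positive parts in (8) are at most $\chi$, and the coefficient of $P$ is at least $\chi-4\eta>0$. By (4),
$$E\ge Y\big((e^{2/k}-1)\chi-O(m\eta)\big)\ge Y\big(2k^{-2}-O(m\eta)\big)>0. \qquad\square$$

The next lemma turns this restriction into a bound on the number of moves. For improving changes of one Boolean variable at a time on a tree, a quadratic bound is due to Kaznatcheev, Cohen and Jeavons [7]. Here many variables may change at once, and we use a different argument.

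**Lemma 7.** *Consider a sequence of words in $\{+,-\}^r$ in which consecutive words differ. Suppose that it has the following property.*

**(R)** *If an interval $J$ changes from all $+$ to all $-$ in one step, and from all $-$ to all $+$ in another, then there is a position adjacent to $J$ that agrees with $J$ just before both steps.*

*Then the sequence has $O(r^4)$ steps.*

*Proof.* A *domain* is a maximal constant interval of a word. A step *erases* a domain if it changes all its letters.

Suppose that a domain $J$ of sign $+$ is erased. We claim that $J$ is never all $+$ again. Otherwise, consider the first later step after which it is, and let $J'$ be a maximal interval of minus signs inside $J$ just before that step. A position of $J$ adjacent to $J'$ disagrees with $J'$ before the later step. A position outside $J$ adjacent to $J'$ disagrees with it before the erasing step. This contradicts (R). The same holds for the other sign, so at most $r(r+1)$ erasures occur.

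In any step, mark one unchanged position in each domain that is not erased. The marked letters show that the number of domains falls by at most twice the number of erasures. Hence only $O(r^2)$ steps erase a domain or change the number of domains. Call the other steps *regular*.

In a regular step, the $i$-th domain retains its marked position and its sign. Let $e_i$ be its right end. When $e_i$ moves, all letters that it passes over change.

We claim that during consecutive regular steps $e_i$ never returns to a value it has left. Otherwise it makes a nonconstant closed walk, with maximum $e$, say. This walk contains a jump from some $p<e$ to $e$. It also contains a jump from some $p'\in(p,e]$ to a value at most $p$. These two steps change $J=\{p+1,\dots,p'\}$ in opposite ways. Position $p$ disagrees with $J$ before the first, and position $p'+1$ disagrees with $J$ before the second. This contradicts (R).

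Thus there are fewer than $r^2$ consecutive regular steps, and the bound follows. □

**Proposition 2.** *A quiet sequence has $O\big(k^7(1+\min\{1,D\}/\gamma)\big)$ steps.*

*Proof.* Number the members of a chain from left to right. Assign to its $j$-th member the sign $(-1)^j$ when it occupies its right position, and the opposite sign otherwise. Lemma 6 says that the resulting words satisfy (R). By Lemma 7, a stage contains $O(k^4)$ steps in which a long center moves. Apply Lemma 5 to the remaining parts of the stage, and add over the at most $k+1$ stages and the deleted steps. □

### 3.4 Convergence of the iterative process

We return to an arbitrary $\epsilon>0$.

**Theorem 1.** *Let $2\le k\le m$ and $\epsilon>0$, and let the data not all be equal. Let $N$ be the largest number of steps of a median sequence. Then:*

(i) $N=O\big(m^9k^{23}(D/\gamma+D/\epsilon)\big)$.

(ii) *If the data are integers, then $N=O(m^{10}k^{24}D)$, uniformly in $\epsilon$.*

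(iii) *For every $\theta^{(0)}$, process (1) satisfies $\theta^{(\mu+1)}=\theta^{(\mu)}$ for some $\mu\le N+2$.*

(iv) *A median sequence that cannot be extended ends at a strict local minimizer of $\Phi_\epsilon$, which is a fixed point of (1).*

*Proof.* Let $L$ be the number of steps of a median sequence that decrease $\Phi_\epsilon$ by more than $G\epsilon$. By Proposition 2, the total number of steps is
$$O\big((L+1)\,k^7\,(1+\min\{\epsilon,D\}/\gamma)\big). \tag{10}$$

(i) By (2), $L\le mD/(G\epsilon)$. Moreover,
$$(1+D/\epsilon)(1+\min\{\epsilon,D\}/\gamma)\le D/\epsilon+3D/\gamma .$$
Substituting in (10) proves the claim.

(ii) Here $\gamma\ge1$, so for $\epsilon\ge1$ the claim follows from (i). Let $\epsilon<1$. On $\mathcal A^k$, the function $\Phi$ takes integer values in $[0,mD]$. By (2), the values of $\Phi_\epsilon$ lie in $mD+1$ intervals of length $\epsilon m\ln k$. The values from which the $L$ steps start are more than $G\epsilon$ apart. Hence $L\le(mD+1)(1+m\ln k/G)$. Since $\min\{\epsilon,D\}/\gamma\le1$, the claim follows from (10).

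(iii) We have $\theta^{(1)}\in\mathcal A^k$. By Proposition 1(i), the process is from then on a median sequence until it stops or makes a step with all centers coinciding before and after. Such a step does not change the weights, so it ends at a fixed point.

(iv) The weighted medians for a center form an interval, possibly a single point, with endpoints in $\mathcal A$. If this interval is not $\{c_j\}$, move center $j$ alone to an endpoint different from $c_j$. Since $k\ge2$, Proposition 1(i) shows that this extends the sequence. So at the last point every center is its unique weighted median, and Proposition 1(ii) applies. □

After rescaling, part (ii) applies to any data recorded with a fixed number of decimal places. The linear dependence on $1/\gamma$ in part (i) also gives a bound in expectation.

**Corollary 1.** *If $a_1,\dots,a_m$ are independent random points of $[0,1]$ with densities bounded by $\varphi$, then*
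$$\mathbb E\,N=O\big(m^9k^{23}(m^3\varphi+1/\epsilon)\big).$$

*Proof.* A union bound gives $\Pr(\gamma\le s)\le m^2\varphi s$. Integrating, we get $\mathbb E\min\{4^m,1/\gamma\}\le1+m^3\varphi\ln4$. Combine Theorem 1(i) with $N<4^m$. □

### 3.5 An algorithm for finding a strict local minimizer

Process (1) need not stop at a local minimizer. For example, take an even number of distinct data points and put all centers at the upper median. This is a fixed point, but by (3), moving one center slightly to the left decreases $\Phi_\epsilon$. Step 3 below removes this defect.

**Algorithm 1.**

*Step 1.* Given $\theta^{(0)}$, let $\theta$ be the result of one step of (1).

*Step 2.* Compute $\theta'$ from $\theta$ by (1). If $\Phi_\epsilon(\theta')<\Phi_\epsilon(\theta)$, replace $\theta$ by $\theta'$ and repeat Step 2.

*Step 3.* If some center has a weighted median in $\mathcal A$ different from its position, move that center alone there and go to Step 2. Otherwise return $\theta$.

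After Step 1, the algorithm generates a median sequence that cannot be extended. By Theorem 1, it returns a strict local minimizer after at most $N+1$ updates. It follows (1) for as long as (1) decreases $\Phi_\epsilon$, so its final value is no larger than that of (1).

## 4 An example with exponentially many steps

We construct a row of blocks in which each block makes the next one run twice. This scheme is familiar from lower bounds for local search, in particular those of Haken and Luby [5], Vattani [14], and Manthey and van Rhijn [11]. Exponential transients for synchronous symmetric threshold networks appear in [3]. In our setting the interactions cannot be chosen freely, since they must arise from the weights $w_j$ on a line.

### 4.1 The base configuration

Take $\epsilon=1$ and $\lambda=2/3$. There are blocks $g=0,\dots,n+1$. Each consists of *sites* $0,\dots,9$, with distance $\ln(3/2)$ between consecutive sites. Consecutive blocks are separated by a large distance $R$. Sites $0$ and $9$ carry three centers each, and the other sites carry one. Thus $k=14(n+2)$.

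For a large integer $K$, the *base data* consist of:

* $2K$ points at each of the nine midpoints between consecutive sites of a block;
* $5K$ points at distance $R/2$ on either side of each block.

So there are $10K$ points halfway between consecutive blocks.

For a site $u$ with position $c_u$ and total weight $W_u$, put
$$\Sigma_u=\frac{60}{K}\sum_a\operatorname{sign}(a-c_u)\,W_u(a).$$
Its derivatives are
$$\frac{\partial\Sigma_u}{\partial c_u}=\frac{60}K\sum_a\sum_{v\ne u}W_uW_v,\qquad \frac{\partial\Sigma_u}{\partial c_v}=-\frac{60}K\sum_a\operatorname{sign}(a-c_u)\operatorname{sign}(a-c_v)\,W_uW_v\quad(v\ne u). \tag{11}$$

Let $R\to\infty$. A center at site $j$ has limiting weight $\lambda^i/6$ at the $(i+1)$-th midpoint of its block on either side of it. At the data on the left and right of the block its weights are $\lambda^j/10$ and $\lambda^{9-j}/10$. At the two extreme data positions these weights are doubled. On its left, therefore,
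$$\frac1K\sum w=\lambda^j+\frac13\sum_{i<j}\lambda^i=1,\qquad \frac1K\sum w^2=\frac{\lambda^{2j}}{10}+\frac1{18}\sum_{i<j}\lambda^{2i}=\frac1{10},$$
where the second formula is for blocks $1,\dots,n$. The same holds on its right. In particular, all $\Sigma_u$ tend to $0$.

Let $Q$ be the limit of the matrix (11). For sites $j,l\in\{1,\dots,8\}$ of blocks $1,\dots,n$, its entries are as follows.

* Within a block, the entry is $q_{|j-l|}$, where $q_0=60(2-\frac15)=108$ and
$$q_d=60\lambda^d\Big(\frac d{12}-\frac15\Big)=\lambda^d(5d-12),\qquad d\ge1.$$
* Between site $j$ of a block and site $l$ of the next block, it is $6\lambda^{9-j+l}$.
* Between more distant blocks, it is $0$.

By (11), every row of the full matrix $Q$ is diagonally dominant. The dominance is strict, because the terms for two consecutive sites of a block have both signs. There are finitely many types of rows, so the margin is independent of $n$.

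### 4.2 A linear model

Sites $1,4,5,6,8$ of blocks $1,\dots,n$ are called *active*. Each will have a left and a right position. The *state* of a block is the set $X$ of its active sites that are in the right position. We use the states $\emptyset$ and
$$X_0=\{6,8\},\quad X_1=\{4,6,8\},\quad X_2=\{4,8\},\quad X_3=\{4,5,8\},\quad X_4=\{1,4,5,8\}.$$
Put
$$(d_1,d_4,d_5,d_6,d_8)=(3,3,10,8,1000),\qquad(b_1,b_4,b_5,b_6,b_8)=\big(-\tfrac{1160}{243},\,0,\,-1,\,1,\,10^6\big).$$
Let $v_l(X)=d_l(\mathbf 1_{l\in X}-\mathbf 1_{l\in X_0})$. With sums over the active sites, define
$$\psi_j(X)=b_j+\sum_lq_{|j-l|}v_l(X),\qquad F(X)=\sum_l\lambda^{9-l}v_l(X),\qquad B(X)=\sum_l\lambda^lv_l(X)-2 .$$
Then $\psi_8>0$ in every state, and $B(X_4)>1$. The other values we need are in Table 1.

| $X$ | $\psi_1$ | $\psi_4$ | $\psi_5$ | $\psi_6$ | $F$ | $B$ |
|---|---|---|---|---|---|---|
| $\emptyset$ | −1364.6 | −1573.1 | −852.6 | 25.9 | −669.0 | −41.7 |
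| $X_0$ | −4.8 | 0 | −1 | 1 | 0 | −2 |
| $X_1$ | −2.1 | 324 | −15 | −1.7 | 0.4 | −1.4 |
| $X_2$ | −15.8 | 331.1 | 22.3 | −865.7 | −2.0 | −2.1 |
| $X_3$ | 0 | 284.4 | 1102.3 | −912.3 | 0 | −0.8 |

*Table 1: Values rounded to one decimal place. The zeros are exact.*

If the blocks are in states $X^1,\dots,X^n$, put
$$\Psi_{g,j}=6\kappa^{-1}\lambda^jF(X^{g-1})+\psi_j(X^g)+6\kappa\lambda^{9-j}B(X^{g+1}). \tag{12}$$
Here $F(X^0)$ is read as $0$, and $B(X^{n+1})$ as $1$.

**Lemma 8.** *There are absolute constants $\kappa,\nu\in(0,1)$ with the following property. Suppose that all blocks start in state $\emptyset$. Suppose also that in every step site $(g,j)$ takes its right position if $\Psi_{g,j}\ge\nu$, and its left position if $\Psi_{g,j}\le-\nu$. Then block $1$ first reaches $X_4$ after $5(2^n-1)$ steps.*

*Proof.* Choose $\kappa$ so small that the first nonzero term of (12) always determines the sign. Choose $\nu$ smaller than every nonzero $|\Psi_{g,j}|$. These choices involve finitely many cases, independently of $n$. Table 1 gives two rules.

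(a) If block $g-1$ is in state $\emptyset$ or $X_2$, then block $g$ passes to $\emptyset$ from any state.

(b) Suppose that $g=1$ or that block $g-1$ is in state $X_0$ or $X_3$. Then block $g$ makes the transitions $\emptyset\to X_0$ and $X_1\to X_2\to X_3$. It keeps the state $X_0$ or $X_3$ while block $g+1$ is in one of the states $\emptyset,X_0,\dots,X_3$. It makes the transition $X_0\to X_1$ or $X_3\to X_4$ when block $g+1$ is in state $X_4$, or when $g=n$.

We show by downward induction on $g$ that, as long as the hypothesis of (b) holds, block $g$ runs from $\emptyset$ through $X_0,\dots,X_3$ to $X_4$ in a fixed number $T_g$ of steps. Clearly $T_n=5$.

Let $g<n$. After one step, block $g$ is in $X_0$, and by (a) block $g+1$ is in $\emptyset$. Block $g$ now waits for $T_{g+1}$ steps, until block $g+1$ reaches $X_4$. Three more steps take block $g$ to $X_3$, and by (a) the last of them resets block $g+1$ to $\emptyset$. Block $g$ waits another $T_{g+1}$ steps and then passes to $X_4$. Hence $T_g=2T_{g+1}+5$. □

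### 4.3 Realization by data points

We use the Poincaré–Miranda theorem [9]: a continuous map $H\colon[-r,r]^p\to\mathbb R^p$ has a zero if, for every $u$, $H_u\le0$ on the face $y_u=-r$ and $H_u\ge0$ on the face $y_u=r$.

**Theorem 2.** *For every $n\ge1$ and $k=14(n+2)$ there are $m=\Theta(n)$ distinct integers, $m\ge k$, with diameter $D=2^{O(n)}$, a parameter $\epsilon$ with $D/\epsilon=O(n)$, and an initial approximation in $\mathcal A^k$ from which process (1) makes at least $2^n$ steps before it stops.*

*Proof.* Shift each site $u$ by $y_u\in[-r,r]$, keeping the base data fixed. When block $g$ is in state $X$, displace its active site $j$ by a further $\zeta\kappa^gv_j(X)$. Add one data point at each of the two positions of each active site, and one at the position of each other site.

We include these points in $\Sigma_u$. The two points of an active site $u$ enter $\Sigma_u$ with signs $-1$ and $+1$, and the point of an inactive site $u$ enters with sign $0$. The constants $r,R,K,\zeta$ will be chosen in this order, independently of $n$.

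*Uniform estimates.* Give data inside a block the index $i$ of that block, and data outside the blocks the corresponding half-integer index. A center of block $g$ has weight $O(e^{-R\lfloor|g-i|\rfloor})$ at data of index $i$. So the entries (11) between blocks $g,g'$ with $|g-g'|\ge2$ are $O(e^{-R|g-g'|/3})$. The added points contribute $O(1/K)$ to $\Sigma_u$ and to (11), with the same decay.

Let $\widetilde Q$ be the matrix (11), with the data held fixed and each active center anywhere between its two positions. Let $g(u)$ denote the block of site $u$. The estimates above show that
$$\sup_u\sum_v|\widetilde Q_{uv}-Q_{uv}|\,\kappa^{-|g(u)-g(v)|} \tag{13}$$
is as small as we wish when $r,\zeta$ are small and $R,K$ are large, uniformly in $n$. The same holds for the base data alone.

*Choice of the shifts.* Put all blocks $1,\dots,n$ in state $X_0$, so that the further displacements vanish. The contribution of the base data to $\Sigma$ tends to $0$ at $y=0$ as $R\to\infty$. Its Jacobian is uniformly strictly diagonally dominant on the cube $\|y\|_\infty\le r$. For large $R$ and $K$ we therefore have $\pm\Sigma_u\ge br$ on the faces $y_u=\pm r$, with an absolute $b>0$.

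For small $\zeta$, the Poincaré–Miranda theorem gives shifts for which, in this reference state, $\Sigma_u=0$ at the inactive sites and $\Sigma_{g,j}=\zeta\kappa^g\Psi_{g,j}$ at the active sites. Fix these shifts.

*The process follows the model.* By the formulas for $Q$, the change of $\zeta\kappa^g\Psi_{g,j}$ between two states is exactly the corresponding row of $Q$ applied to the displacement. We choose the constants so that (13) is less than $\nu/2000$. The mean value theorem then gives, in every state,
$$\big|\Sigma_{g,j}-\zeta\kappa^g\Psi_{g,j}\big|\le\tfrac12\nu\zeta\kappa^g. \tag{14}$$

Moreover, $\Sigma_u=O(\zeta)$ at every site, while each center has weight bounded below by an absolute constant at its own added points. Take $\zeta$ sufficiently small compared with $1/K$. Then every inactive center is its unique weighted median. Every active center moves to one of its two positions: the right one if $\Sigma_{g,j}>0$, and the left one if $\Sigma_{g,j}<0$.

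Start with all blocks in state $\emptyset$. By (14), Lemma 8 applies, and the process makes at least $5(2^n-1)\ge2^n$ steps.

*Distinct integer data.* We have $m=\Theta(n)$, and the diameter is $O(n)$. The inequalities that confine the centers to their positions, and those that enforce the hypothesis of Lemma 8, hold with margin $2^{-O(n)}$. Moving all data and centers by at most $s$ changes each weight by $O(s)$. For a large integer constant $C$, we may thus move the data by at most $2^{-Cn}$ to distinct multiples of $2^{-2Cn}$, moving the positions of the centers with them, and preserve these inequalities. Finally, multiply the data, the centers and $\epsilon$ by $2^{2Cn}$. □

## 5 Conclusions

The finite termination theorem of [13] now has the following quantitative form.

(i) Process (1) stops after $\mathrm{poly}(m)\,(D/\gamma+D/\epsilon)$ steps. For integer data it stops after $\mathrm{poly}(m)\,D$ steps, for every $\epsilon$.

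(ii) Algorithm 1 finds a strict local minimizer of $\Phi_\epsilon$ within the same bounds.

(iii) The factor $D/\gamma$ cannot be replaced by $(D/\gamma)^{o(1)}$. Over all data, all $\epsilon$ and all $k\le m$, the worst case is exponential in $m$.

The exponents of $m$ and $k$ are large, and we have not tried to optimize them. We do not determine the best exponent of $D/\gamma$, or whether the term $D/\epsilon$ is needed for arbitrary real data. The results concern local minimizers and do not certify global optimality. For a discussion of how long local search can take on other sparse systems, see [8].
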